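\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem*{sketch}{Proof sketch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Error Estimate for Phase Transitions in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase transition of a convex recovery program with Gaussian measurements lies at the statistical dimension of a descent cone. This number is usually approximated by the mean squared distance from a Gaussian vector to the best dilate of a subdifferential. Daei, Haddadi, Amini and Lotz bounded the approximation error in terms of the Gaussian width and a parameter $\beta$ that may be arbitrarily large. We give a short proof of their theorem. It uses one inequality for projections and one application of the Gaussian Poincar\'e inequality, and it shows that the error is at most $2$, whatever the width and $\beta$. With Gaussian isoperimetry the bound becomes $1$, which is the best constant. The structural hypothesis on the subdifferential can also be removed.
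\end{abstract}

\begin{IEEEkeywords}
statistical dimension, descent cone, error estimate, Poincar\'e inequality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{onvex} programs with random data often pass abruptly from failure to success as measurements are added. The standard example is the recovery of a structured vector $\bm x\in\R^n$ by
\begin{align}
\min_{\bm z\in\R^n} f(\bm z)\quad\text{s.t.}\quad \bm A\bm z=\bm A\bm x,
\end{align}
where $f$ is convex and $\bm A$ has i.i.d.\ Gaussian entries. The transition occurs when the number of rows of $\bm A$ crosses the statistical dimension $\delta$ of the descent cone of $f$ at $\bm x$ \cite{almt}. Since $\delta$ is hard to evaluate, one works, following \cite{stojnic,crpw}, with the upper bound
\begin{align}
U_\delta:=\inf_{t\ge0}\E\dist^2(\bm g,t\,\partial f(\bm x)),
\end{align}
where $\bm g$ is a standard Gaussian vector. The Gaussian width $\omega$ of the cone has a similar upper bound. We denote the two errors by
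\begin{align}
E_\delta&:=U_\delta-\delta,\\
E_\omega&:=\inf_{t\ge0}\E\dist(\bm g,t\,\partial f(\bm x))-\omega .
\end{align}
The main theorem of Daei, Haddadi, Amini and Lotz \cite{dhal}, restated below as Result~\ref{res.dhal}, bounds both errors for a class of penalties that includes total variation (TV) and $\ell_1$ analysis. We consider two questions.
\begin{enumerate}
\item Is there a direct argument that gives both bounds at once?
\item Do the bounds have to depend on $f$, $\bm x$ or $n$?
\end{enumerate}

\subsection{Motivation}
For each $\bm g$, some dilate of $\partial f(\bm x)$ is closest to $\bm g$. The errors arise because a single dilate must serve for all $\bm g$. The proof in \cite{dhal} keeps $\bm g$ fixed and moves its nearest point into a prescribed dilate. The length of this move is proportional to a parameter $\beta$, and squaring the distance creates a cross term of order $\beta\omega$. The move is also available only on a good event, so further tail estimates are needed to return to expectations.

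These difficulties disappear if one moves $\bm g$ instead, to a nearby vector for which the prescribed dilate is already the best one.

\subsection{Contributions}
\begin{enumerate}
\item \emph{A short proof of the theorem of \cite{dhal}:} Under the hypothesis of that theorem, we show that $E_\delta\le2$ and $E_\omega\le\sqrt2$ (Theorem~\ref{thm.main}). These numbers lie below the bounds of \cite{dhal} for all values of the parameters. The whole argument is in Appendices~\ref{app.main} and~\ref{app.lemmas}.
\item \emph{The best constant:} As a supplement, we show that $E_\delta\le1$ without that hypothesis, and that no smaller constant is possible (Theorem~\ref{thm.sharp}).
\end{enumerate}

\subsection{Notation}
Vectors are bold and sets are calligraphic. The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B^n$, and $\dist$ is the associated distance. We write $s_\pm=\max(\pm s,0)$. Throughout, $\bm g\sim\mathcal N(\bm0,\bm I_n)$ and $\xi\sim\mathcal N(0,1)$. A median of a random variable $X$ is a number $m$ with $\Prob\{X\le m\}\ge\frac12$ and $\Prob\{X\ge m\}\ge\frac12$.

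\subsection{Outline}
Section~\ref{sec.geom} lists the standard facts that we use, and Section~\ref{sec.related} describes earlier estimates and methods. Section~\ref{sec.main} states the results. Section~\ref{sec.example} works out an extremal example, and Section~\ref{sec.concl} concludes. The remaining proofs are in the appendices.

\section{Convex Geometry and Gaussian Inequalities}\label{sec.geom}
\subsection{Descent Cones}
Let $f$ be a proper convex function, and put
\begin{align}
\cK:=\partial f(\bm x),\qquad \cC:=\overline{\textstyle\bigcup_{t\ge0}t\cK}.
\end{align}
The set $\cK$ is closed and convex. We assume throughout that it is nonempty and that $\bm0\notin\cK$. The second assumption is automatic under condition \eqref{eq.cond} below. The descent cone $\cD(f,\bm x)$ consists of all $\bm z$ such that $f(\bm x+t\bm z)\le f(\bm x)$ for some $t>0$. Its polar is the closed convex cone $\cC$ \cite[Theorem 23.7]{rock}.

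\subsection{Statistical Dimension and Gaussian Width}
By polarity, the statistical dimension $\delta=\delta(\cD(f,\bm x))$ and the Gaussian width $\omega=\omega(\cD(f,\bm x)\cap\mathbb B^n)$ are given by \cite{almt,crpw}
\begin{align}\label{eq.polar}
\delta=\E\dist^2(\bm g,\cC),\qquad \omega=\E\dist(\bm g,\cC).
\end{align}
The reader may take \eqref{eq.polar} as their definition.

\subsection{Projection}
Let $\cP\bm h$ be the point of $\cC$ nearest to $\bm h$. As for any closed convex set, the map $\cP$ is continuous and
\begin{align}\label{eq.obtuse}
\langle\bm h-\cP\bm h,\ \cP\bm h-\bm c\rangle\ge0\qquad\text{for all }\bm c\in\cC .
\end{align}

\subsection{Gaussian Inequalities}
Let $F:\R^n\to\R$ be $1$-Lipschitz. The Gaussian Poincar\'e inequality \cite[Section 3.7]{blm} gives
\begin{align}\label{eq.poincare}
\Var F(\bm g)\le1 .
\end{align}
Our proof of the theorem of \cite{dhal} needs no other Gaussian inequality. For the best constant only, we use a consequence of Gaussian isoperimetry \cite{borell,st}: if $0$ is a median of $F(\bm g)$, then
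\begin{align}\label{eq.iso}
\Prob\{|F(\bm g)|>r\}\le\Prob\{|\xi|>r\}\qquad\text{for all }r>0 .
\end{align}

\section{Related Works in Error Estimation}\label{sec.related}
We recall three estimates. None of them is used in our proofs.

\begin{result}[{\cite[Theorem 4.3]{almt}}]\label{res.almt}
If $f$ is a norm and $\bm x\ne\bm0$, then
\begin{align}\label{eq.almt}
E_\delta\le\frac{2\sup_{\bm z\in\cK}\|\bm z\|}{f(\bm x/\|\bm x\|)} .
\end{align}
\end{result}

The other two assume that $\cK$ lies in a hyperplane that misses the origin:
\begin{align}\label{eq.cond}
\exists\,\bm z_0\ne\bm0:\quad\langle\bm z-\bm z_0,\bm z_0\rangle=0\quad\text{for all }\bm z\in\cK .
\end{align}

\begin{result}[{\cite[Proposition 1]{fm}}]\label{res.fm}
If $f$ is a norm, $\bm x\neq\bm0$, and \eqref{eq.cond} holds with $\bm z_0\in\cK$, then $\sqrt{U_\delta}\le\sqrt\delta+6$.
\end{result}

\begin{result}[{\cite[Theorem 2]{dhal}}]\label{res.dhal}
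Let $f$ be a proper convex function satisfying \eqref{eq.cond} at $\bm x\ne\bm0$. Let $\bm z_1$ be the element of $\cK$ of least norm, and put $\beta=\|\bm z_1\|/\|\bm z_0\|$. For $\lambda,\zeta>0$, put
\begin{align}
\gamma=\sqrt{72\ln\frac{3}{1-4e^{-\lambda^2/2}-2e^{-\zeta^2/2}}}\,.
\end{align}
Then
\begin{align}
0\le E_\delta&\le(4\lambda\beta+\gamma)\,\omega+\gamma(\zeta+2\lambda\beta)+4\lambda^2\beta^2,\label{eq.dhal1}\\
0\le E_\omega&\le1.6+4\beta .\label{eq.dhal2}
\end{align}
\end{result}

The requirements $\cK\neq\emptyset$ and $\bm z_0\ne\bm0$ are implicit in \cite{dhal}, where they are needed to define $\beta$. Likewise, $\gamma$ is defined only when
\begin{align}\label{eq.admissible}
4e^{-\lambda^2/2}+2e^{-\zeta^2/2}<1 .
\end{align}

\subsection{Explanations}
The right side of \eqref{eq.almt} can be arbitrarily large for TV and $\ell_1$ analysis \cite{dhal}. The hypothesis $\bm z_0\in\cK$ of Result~\ref{res.fm} holds for TV \cite{zhang}, but can fail for $\ell_1$ analysis \cite{dhal}. Result~\ref{res.dhal} covers both penalties, and is informative when $\beta$ is moderate.

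The proof of Result~\ref{res.dhal} in \cite{dhal} builds on the method of Foygel and Mackey \cite{fm}. It starts from their lemma that the best dilation factor is a Lipschitz function of $\bm g$, and applies concentration to that factor. It then uses a second concentration estimate to get \eqref{eq.dhal2}, and a separate tail lemma for a difference of squared distances to get \eqref{eq.dhal1}. We take from \cite{fm,dhal} the idea of studying the best factor as a function of $\bm g$, but we need only its continuity.

Both of our lemmas are classical in substance. Lemma~\ref{lem.proj} is the tangent inequality for the convex function $\dist^2(\cdot,\cC)$. Lemma~\ref{lem.median} is a second-moment version of L\'evy's observation that measure concentrates near the median level set of a continuous function; see \cite{ms}.

The closest work in method is Shang's study of constrained least squares \cite[proof of Proposition 3]{shang}. There, a continuous data-dependent multiplier is replaced by a deterministic value whose level set is close to the Gaussian observation, with the tail bound of \eqref{eq.iso}. The resulting loss is bounded by the squared distance to that level set. This is a dual form of the scheme in Appendix~\ref{app.main}, and we claim no priority for the scheme. The present paper applies it to $E_\delta$ and $E_\omega$ in a self-contained way, and shows that the variance bound \eqref{eq.poincare} is enough for Result~\ref{res.dhal}.

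\section{Main Results}\label{sec.main}
\begin{thm}\label{thm.main}
Let $f$ be a proper convex function whose subdifferential at $\bm x$ is nonempty and satisfies \eqref{eq.cond}. Then
\begin{align}\label{eq.main}
0\le E_\delta\le2,\qquad 0\le E_\omega\le\sqrt2 .
\end{align}
In particular, \eqref{eq.dhal2} holds, and \eqref{eq.dhal1} holds for all $\lambda,\zeta>0$ for which $\gamma$ is defined.
\end{thm}
\noindent\emph{Proof.} The argument is given in Appendix~\ref{app.main}.

\begin{rem}
Let $f$ be a seminorm with $f(\bm x)>0$. Every $\bm z\in\cK$ satisfies $\langle\bm z,\bm x\rangle=f(\bm x)$, so \eqref{eq.cond} holds with $\bm z_0=f(\bm x)\bm x/\|\bm x\|^2$. Theorem~\ref{thm.main} therefore covers TV and $\ell_1$ analysis with any operator, and no estimate of $\beta$ is needed. The same identity gives $f(\bm x/\|\bm x\|)\le\|\bm z\|$, so the right side of \eqref{eq.almt} is at least $2$. Hence Theorem~\ref{thm.main} implies Result~\ref{res.almt}. It clearly implies Result~\ref{res.fm} as well.
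\end{rem}

\subsection{The Best Constant}
Amelunxen, Lotz, McCoy and Tropp asked for an optimal estimate of $E_\delta$ \cite[Section 4]{almt}. The next theorem gives the optimal estimate that is uniform in $f$, $\bm x$ and $n$. It is not needed for Result~\ref{res.dhal}.

\begin{thm}\label{thm.sharp}
Let $f$ be a proper convex function whose subdifferential at $\bm x$ is nonempty and does not contain $\bm0$. Then
\begin{align}
0\le E_\delta\le1 .
\end{align}
The constant $1$ cannot be lowered, even for norms with $\beta=1$.
\end{thm}
\noindent\emph{Proof.} The bound is proved in Appendix~\ref{app.sharp}, and its optimality in Section~\ref{sec.example}.

\begin{rem}
Several entries in Tables II--IV of \cite{dhal} correspond to $E_\delta>1$. They are simulated values, in which $\delta$ is replaced by the square of a numerically estimated width. By Theorem~\ref{thm.sharp}, the excess over $1$ must come from these approximations.
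\end{rem}

\section{An Extremal Example}\label{sec.example}
Fix $a>0$. On $\R\times\R^{n-1}$, take the norm $f(u,\bm v)=|u|+a\|\bm v\|$ and the point $\bm x=(1,\bm0)$. Then $\cK=\{1\}\times a\mathbb B^{n-1}$, and \eqref{eq.cond} holds with $\bm z_0=\bm z_1=(1,\bm0)$, so $\beta=1$. Write $\bm g=(\xi,\bm g')$ and $R=\|\bm g'\|$. For $t\ge0$,
\begin{align*}
\dist^2(\bm g,t\cK)=(\xi-t)^2+(R-at)_+^2 .
\end{align*}
We have $\E(\xi-t)^2=1+t^2$. Since $R\le at+(R-at)_+$, the Cauchy--Schwarz inequality gives $t^2+(R-at)_+^2\ge R^2/(1+a^2)$. Thus
\begin{align}\label{eq.exU}
U_\delta\ge1+\frac{n-1}{1+a^2}.
\end{align}
On the other hand, $\cC$ contains the ray through $(1,a\bm g'/R)$. Projecting $\bm g$ on this ray gives
\begin{align*}
\dist^2(\bm g,\cC)&\le\xi^2+R^2-\frac{(\xi+aR)_+^2}{1+a^2}\\
&=\frac{(R-a\xi)^2+(\xi+aR)_-^2}{1+a^2}.
\end{align*}
Since $\E(R-a\xi)^2=n-1+a^2$, taking expectations and subtracting from \eqref{eq.exU} yields
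\begin{align}
E_\delta\ge\frac{1-\E(\xi+aR)_-^2}{1+a^2}.
\end{align}
As $n\to\infty$, the variable $(\xi+aR)_-^2$ tends to $0$ in probability, and it is bounded by $\xi^2$. Its mean therefore tends to $0$. Taking $a$ small and then $n$ large brings $E_\delta$ arbitrarily close to $1$.

\section{Conclusion}\label{sec.concl}
Choosing the dilation factor as a median reduces both estimates of \cite{dhal} to a projection inequality and a variance bound. The same choice shows that $U_\delta$ is within one measurement of the statistical dimension, independently of the penalty, the signal and the ambient dimension.

\appendices
\section{Proof of Theorem \ref{thm.main}}\label{app.main}
Define
\begin{align*}
\ell(\bm p):=\frac{\langle\bm p,\bm z_0\rangle}{\|\bm z_0\|^2},\qquad \tau(\bm h):=\ell(\cP\bm h).
\end{align*}
By \eqref{eq.cond}, $\ell=1$ on $\cK$, so $\ell\ge0$ on $\cC$. Thus $\tau$ is continuous and nonnegative. Let $m\ge0$ be a median of $\tau(\bm g)$, and put
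\begin{align*}
\cZ:=\{\bm h\in\R^n:\tau(\bm h)=m\}.
\end{align*}
This set is nonempty by the intermediate value theorem.

\begin{sketch}
For vectors in $\cZ$, the best dilation factor is $m$. Using this factor for $\bm g$ raises the squared distance by at most $\dist^2(\bm g,\cZ)$ (Lemma~\ref{lem.proj}). This quantity has mean at most $2$ (Lemma~\ref{lem.median}).
\end{sketch}

The two lemmas are proved in Appendix~\ref{app.lemmas}.

\begin{lem}\label{lem.proj}
For all $\bm y,\bm h\in\R^n$,
\begin{align*}
\|\bm y-\cP\bm h\|^2\le\dist^2(\bm y,\cC)+\|\bm y-\bm h\|^2 .
\end{align*}
\end{lem}

\begin{lem}\label{lem.median}
$\E\dist^2(\bm g,\cZ)\le2$.
\end{lem}

The lower bounds in \eqref{eq.main} hold because $t\cK\subseteq\cC$. For the upper bounds, note first that
\begin{align}\label{eq.slice}
\bm p\in\cC,\quad \ell(\bm p)=t>0\quad\Longrightarrow\quad\bm p\in t\cK .
\end{align}
Indeed, write $\bm p=\lim t_k\bm w_k$ with $t_k\ge0$ and $\bm w_k\in\cK$. Applying $\ell$ gives $t_k\to t$, so $\bm p/t=\lim\bm w_k\in\cK$.

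Fix $\bm z\in\cK$ and $\varepsilon>0$; the role of $\varepsilon$ is only to cover the case $m=0$. For $\bm h\in\cZ$, the point $\cP\bm h+\varepsilon\bm z$ lies in $\cC$, and hence in $(m+\varepsilon)\cK$ by \eqref{eq.slice}. So $\dist(\bm g,(m+\varepsilon)\cK)\le\|\bm g-\cP\bm h\|+\varepsilon\|\bm z\|$. Applying Lemma~\ref{lem.proj} and minimizing over $\bm h\in\cZ$, we get
\begin{multline}\label{eq.pointwise}
\dist(\bm g,(m+\varepsilon)\cK)\\
\le\sqrt{\dist^2(\bm g,\cC)+\dist^2(\bm g,\cZ)}+\varepsilon\|\bm z\| .
\end{multline}
Take second and first moments in \eqref{eq.pointwise}, using $\sqrt{u^2+v^2}\le u+v$ for the latter, and let $\varepsilon\to0$. By \eqref{eq.polar},
\begin{align}\label{eq.moments}
E_\delta\le\E\dist^2(\bm g,\cZ),\qquad E_\omega\le\E\dist(\bm g,\cZ).
\end{align}
Lemma~\ref{lem.median} and Jensen's inequality now give \eqref{eq.main}.

It remains to compare constants. Since $\sqrt2<1.6$, inequality \eqref{eq.dhal2} holds. Next, $\|\bm z_0\|^2=\langle\bm z_1,\bm z_0\rangle\le\|\bm z_1\|\|\bm z_0\|$ gives $\beta\ge1$, and \eqref{eq.admissible} gives $\lambda^2>2\ln4>2$. The right side of \eqref{eq.dhal1} is therefore at least $4\lambda^2\beta^2>8$, and \eqref{eq.dhal1} follows.\hfill$\square$

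\section{Proofs of Lemmas \ref{lem.proj} and \ref{lem.median}}\label{app.lemmas}
\begin{proof}[Proof of Lemma \ref{lem.proj}]
Put $\bm v=\bm h-\cP\bm h$, so that $\bm y-\bm h=(\bm y-\cP\bm h)-\bm v$. Then
\begin{align*}
&\|\bm y-\cP\bm y\|^2+\|\bm y-\bm h\|^2-\|\bm y-\cP\bm h\|^2\\
&\qquad=\|\bm y-\cP\bm y\|^2-2\langle\bm v,\bm y-\cP\bm h\rangle+\|\bm v\|^2\\
&\qquad=\|\bm y-\cP\bm y-\bm v\|^2+2\langle\bm v,\cP\bm h-\cP\bm y\rangle ,
\end{align*}
which is nonnegative by \eqref{eq.obtuse}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.median}]
Consider the signed distance
\begin{align}\label{eq.signed}
F(\bm y):=\sgn(\tau(\bm y)-m)\,\dist(\bm y,\cZ).
\end{align}
If $F(\bm y)F(\bm y')<0$, the segment from $\bm y$ to $\bm y'$ meets $\cZ$ at some point $\bm h$, and
\begin{align*}
|F(\bm y)-F(\bm y')|\le\|\bm y-\bm h\|+\|\bm h-\bm y'\|=\|\bm y-\bm y'\|.
\end{align*}
Otherwise $|F(\bm y)-F(\bm y')|=|\dist(\bm y,\cZ)-\dist(\bm y',\cZ)|$, which is again at most $\|\bm y-\bm y'\|$. So $F$ is $1$-Lipschitz.

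Let $X$ and $X'$ be independent copies of $F(\bm g)$. They have median $0$, so $\Prob\{XX'\le0\mid X\}\ge\frac12$, and likewise given $X'$. Hence
\begin{align*}
\E X^2&\le\E\big[(X^2+X'^2)\,\bm1_{\{XX'\le0\}}\big]\\
&\le\E(X-X')^2=2\Var X\le2
\end{align*}
by \eqref{eq.poincare}. Finally, $\E X^2=\E\dist^2(\bm g,\cZ)$.
\end{proof}

\section{Proof of the Bound in Theorem \ref{thm.sharp}}\label{app.sharp}
The lower bound holds as before. Write $U_\delta(\cK)$ and $\delta(\cK)$ to show the dependence on $\cK$, with $\delta(\cK)$ given by \eqref{eq.polar}. The proof of \eqref{eq.moments} applies to every nonempty closed convex set $\cK$ satisfying \eqref{eq.cond}. Applying \eqref{eq.iso} to the function \eqref{eq.signed} gives $\E\dist^2(\bm g,\cZ)\le\E\xi^2=1$. Every such set therefore satisfies
\begin{align}\label{eq.one}
U_\delta(\cK)\le\delta(\cK)+1 .
\end{align}

Now let $\cK$ be any nonempty closed convex set. For $\eta>0$, the set $\cK_\eta:=\cK\times\{\eta\}\subset\R^{n+1}$ satisfies \eqref{eq.cond} with $\bm z_0=(\bm0,\eta)$. With $\xi$ independent of $\bm g$,
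\begin{align}\label{eq.lift}
\dist^2((\bm g,\xi),t\cK_\eta)=\dist^2(\bm g,t\cK)+(\xi-t\eta)^2 .
\end{align}
Taking expectations shows that $U_\delta(\cK_\eta)\ge U_\delta(\cK)+1$. Together with \eqref{eq.one} for $\cK_\eta$, this gives
\begin{align*}
U_\delta(\cK)\le\delta(\cK_\eta)=\E Q_\eta ,
\end{align*}
where $Q_\eta$ is the infimum of \eqref{eq.lift} over $t\ge0$. The choice $t=0$ shows that $Q_\eta\le\|\bm g\|^2+\xi^2$. Letting $\eta\to0$ for fixed $t$, and then taking the infimum over $t$, shows that
\begin{align*}
\limsup_{\eta\to0}Q_\eta\le\dist^2(\bm g,\cC)+\xi^2 .
\end{align*}
The reverse Fatou lemma now yields $U_\delta(\cK)\le\delta(\cK)+1$.\hfill$\square$

\end{document}
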